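# The Exact Query Complexity of Private Sequential Search and Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact query complexity of two noiseless, one-dimensional models introduced by Z. Xu:

1. In *Private Optimization*, a user minimizes a privately weighted sum of convex functions by asking a data provider for derivatives.
2. In *Private Simple Search*, a user locates a scalar by comparisons, while an adversary sees her queries but not the responses.

In both, the user must find the target within $\epsilon/2$, and the targets consistent with her queries must never be coverable by $L-1$ intervals of length $\delta$. For all $L\ge2$ and $2\epsilon<\delta<1/(L-1)$, we give an explicit formula for the minimum number of queries. It is the same in the two models. The best previous bounds, proved for the search model, differed by up to eight queries.

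## 1 Introduction

A user who searches under observation can hide her target among decoys: short intervals that she tests and that the observer cannot rule out. A decoy is credible only if the user would have survived finding the target next to it. Had that happened, she would still have needed to finish accurately and privately within the same budget. We show that tracking this requirement determines the price of privacy exactly.

### 1.1 Preview of Main Results

Let $N^*(\epsilon,\delta,L)$ be the minimum number of queries. Let $j$ be the least nonnegative integer with $\delta/\epsilon<2^j+2$. For $2\epsilon<\delta<1/(L-1)$, we prove the following in both models.

1. Every private strategy uses at least $2L-2+j$ queries.
2. This number suffices exactly when an explicit tiling condition holds. The condition involves even the fractional part of $1/\epsilon$.
3. For every larger budget, we find exactly the parameters for which it suffices.

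For example, if $L\ge4$ and $\delta=1/L\ge3\epsilon$, then
$$N^*=2L-2+\Big\lceil\log\Big(\frac{1+\epsilon}{L\epsilon}-2\Big)\Big\rceil .$$
All logarithms are to base 2.

### 1.2 Related Work

Both models come from Xu's thesis [1]. For $2\epsilon<\delta\le1/L$, its main theorems give
$$\max\{\lceil\log\tfrac1\epsilon\rceil,\ \lceil\log\tfrac\delta\epsilon\rceil+2L-4\}\le N^*\le\lceil\log\tfrac1{L\epsilon}\rceil+2L-1 .$$
Tsitsiklis, Xu and Xu [2] developed the search model further. The closest result to ours is that of Xu, Xu and Yang [3], who proved for search in this regime that
$$\max\{\lceil\log\tfrac1\epsilon\rceil+L-8,\ \lceil\log\tfrac\delta\epsilon\rceil+2L-4\}\le N^*\le\max\{\lceil\log\tfrac1\epsilon\rceil+L,\ \lceil\log\tfrac\delta\epsilon\rceil+2L\}.$$
Bayesian privacy is studied in [3, 4], and convex optimization against a third-party eavesdropper in [5]. We do not treat those formulations.

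We borrow several ideas:

- Decoys of length $\epsilon$, followed by a real or fake bisection, are from [1, 2].
- Placing decoys along a bisection path is from [3]. Our Lemma 3 sharpens the bound $\log(1/\epsilon)+L-O(1)$ of that paper.
- Using the norm of the weights as a random seed is from [1].
- That only the signs of derivatives matter in the worst case is shown in [1, 5].

The new ingredients are a description of all strategies of length $2L-2+j$, the exact bounds for longer strategies, and constructions that attain these bounds. No earlier theorem is used in the proofs.

### 1.3 Organization

Section 2 defines the models, Section 3 states the theorem, and Section 4 collects preliminaries. Sections 5 and 6 prove the lower and upper bounds. Section 7 concludes, and Appendix A proves the preliminary lemmas.

## 2 The Models and Private User Strategies

**Private Simple Search.** The target is $x^*\in[0,1)$, and a query $q\in[0,1)$ receives the response $\mathbb I(x^*\ge q)$. A strategy of length $N$ computes each of its $N$ queries, and finally an estimate, from the earlier responses and a random seed. The seed may be uniform on $(0,1)$, as in [1], or on a finite set of the user's choice, as in [2]. The *information set* of a query sequence $Q$ consists of the targets under which $Q$ has positive probability. The strategy is *$(\epsilon,\delta,L)$-private* if it meets two constraints.

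1. *Accuracy:* for almost every seed, the estimate is within $\epsilon/2$ of $x^*$ for all $x^*$.
2. *Privacy:* no sequence that the strategy can produce has an information set coverable by $L-1$ closed intervals of length $\delta$.

**Private Optimization.** The user holds positive weights $\alpha_1,\dots,\alpha_m$, where $m\ge2$. The provider holds differentiable, strictly convex functions $f_1,\dots,f_m$ on $\mathbb R$. One of them has positive derivative at $0$, and another has negative derivative at $1$. The target $x^*$ minimizes $\sum_i\alpha_if_i$ on $[0,1]$, and a query $q\in[0,1]$ returns $(f_i'(q))_{i\le m}$.

Strategies are deterministic functions of $\alpha$ and the responses. The information set consists of the minimizers, for the given $f$, of all weight vectors that produce the observed queries. A strategy is private if, for all $\alpha$ and $f$, it has error at most $\epsilon/2$ and its information set cannot be covered, even up to a null set, by $L-1$ closed intervals of length $\delta$.

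In either model, $N^*(\epsilon,\delta,L)$ is the least length of a private strategy. No private strategy exists when $\delta\ge1/(L-1)$.

## 3 Main Result

We measure lengths in units of $\epsilon$. Put
$$n=1/\epsilon,\qquad D=\delta/\epsilon,\qquad G=2^j,\qquad W=G+2,\qquad\sigma=W-D>0,$$
with $j$ as above. Thus $j=0$ when $2<D<3$, and $D\ge G/2+2$ when $j\ge1$. For $\ell>0$ define
$$c(\ell)=\min\{h\in\mathbb N:\ \ell\le hW\ \text{ and }\ \lceil\ell\rceil-\ell<h\sigma\},$$
and let $c(0)=0$. Finally, put
$$K=\max\{L-1,\ c(n)\},\qquad \omega=\max\big\{0,\ \min\{2(K-L)+1,\ \lfloor K/2\rfloor-1\}\big\}.$$

**Theorem 1.** *Let $L\ge2$ be an integer and $0<2\epsilon<\delta<1/(L-1)$. In both models, $N^*=2L-2+j$ if*
$$K\le2^{L-2}\quad\text{and}\quad n>KD-\omega. \tag{1}$$
*Otherwise, $N^*$ is the least integer $N\ge2L-1+j$ for which $M=2^{N-L}$ satisfies*
$$n\le2M-2^{L-2}(G-2)\qquad\text{if }j\ge1, \tag{2}$$
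$$n\le3M-1\ \text{ or }\ DM<n\le3M\qquad\text{if }j=0. \tag{3}$$

Condition (1) says that $[0,n]$ can be tiled by $K$ blocks of length in $(D,W]$, with at most $\omega$ overlaps of unit length. Each block has room for two decoys and a bisection of $j$ steps between them.

**Corollary 1.** *Suppose that $\delta\ge3\epsilon$.*

1. *If $\delta\le2^{1-L}$, then $N^*=L-1+\lceil\log(n+2^{L-2}(G-2))\rceil$.*
2. *If $L\ge4$ and $\delta=1/L$, then $N^*=2L-2+\lceil\log((n+1)/L-2)\rceil$.*

*Proof.* In the first case $n\ge2^{L-1}D>2^{L-2}W$. So (1) fails, and (2) itself forces $N\ge2L-1+j$.

In the second case $n=LD=LW-L\sigma$. If $L\sigma\ge1$, then $K\le L$ and (1) holds. If $L\sigma<1$, then $K=L+1$ and $\omega\le3\le D$. Then (1) fails, while (2) holds at $N=2L-1+j$. The stated ceiling equals $j$ and $j+1$, respectively. ∎

## 4 Preliminaries

### 4.1 Notation and Terminology

The function $c$ is subadditive, because $\lceil\ell\rceil-\ell$ is. Moreover, for integers $h\ge1$ and $g\ge0$,
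$$hD<\ell+g\le hW\quad\Longrightarrow\quad c(\ell)\le h. \tag{4}$$

A *history* $H$ is a finite sequence of real queries, and $H_t$ is its prefix of length $t$. Its *points* are $0$, $n$, and its queries in $(0,n)$. Its *cells* are the open intervals between consecutive points, numbered from the left starting at 1. A cell is *small* if its length is at most 1, and *long* otherwise. Numbers are *separated* if they are pairwise more than $D$ apart.

A *system* of length $N$ and level $L$ declares certain cells of histories of length at most $N$ to be *live*, subject to four rules.

- **(S1)** The cell $(0,n)$ of the empty history is live.
- **(S2)** If a cell of $Hq$ is live, then so is the cell $J$ of $H$ containing it, and so is every cell of $Hq$ inside $J$.
- **(S3)** If $J$ is live at $H$ and $|H|<N$, there is a query $q$, called a *move for $J$*, such that the cells of $Hq$ inside $J$ are live.
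- **(S4)** Call a history of length $N$ with a live cell a *run*. The live cells of a run are small, and together contain $L$ separated points.

To *follow* a live cell is to play a move for it, pass to a subcell, and repeat. This yields a run in which the original cell contains a live cell. By following the larger subcell, we see that
$$\text{a live cell with $k$ queries remaining has length at most }2^k. \tag{5}$$

### 4.2 Useful Properties

The next three lemmas are proved in Appendix A.

**Lemma 1.** *(a) A private strategy of length $N$, in either model, yields a system of length $N$ and level $L$.*

*(b) Suppose an accurate search strategy has a finite uniform seed, queries only interior points, and has $L$ separated points in the interior of each of its information sets. Then both models have private strategies of the same length.*

**Lemma 2.** *Let $H$ have $k$ queries remaining. Let $J_1,\dots,J_s$ be distinct cells of $H$, each containing a live cell of one common run that extends $H$. Then $\sum|J_i|\le2^k+s-1$. If every run extending $H$ has a later query outside $\bigcup J_i$, then $\sum|J_i|\le2^{k-1}+s-1$.*

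**Lemma 3.** *Let $(\kappa,\lambda)=(3,1)$; if $D\ge3$, we may also take $(\kappa,\lambda)=(2,2)$. Let $J$ be a long live cell of $H$, with $k$ queries remaining. Suppose that $L-r$ closed intervals of length $D$, where $r\ge1$, cover the live small cells of $H$. Suppose that for $e\in\{0,1,2\}$ endpoints of $J$, they also cover the part of $J$ within distance $\lambda$ of that endpoint. Then $k\ge r$ and $|J|\le\kappa2^{k-r}-e$.*

## 5 Proof of Theorem 1: Lower Bounds

By Lemma 1, it suffices to study a system of length $N$ and level $L\ge2$. Put $T=2L-2$.

### 5.1 Lower Bound $2L-2+j$

A *marking* of a run $Q$ is a choice of $L$ separated points in its live cells. A cell of $Q_t$ is *marked* if it contains a chosen point. Let $\tau$ be the first time at which the chosen points lie in distinct, pairwise nonadjacent cells. Since $D>2$, we have $\tau\le N$. Since $2L-1$ cells are needed, $\tau\ge T$. This proves $N\ge T+j$ for $j=0$.

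Let $j\ge1$. Query $\tau$ splits one of two adjacent marked cells. It creates a cell $E$ whose two neighbors are marked, and $E$ is live by (S2). By (5) and Lemma 2, these three cells have total length at most $2^{N-\tau+1}+1$. That length exceeds $D\ge G/2+2$, so
$$T\le\tau\le N-j+1. \tag{6}$$

At time $N-j+1$, Lemma 2 bounds three cells by $G/2+2\le D$. This gives the following fact.

**(★)** *If a cell of $Q_{N-j+1}$ contains a live cell of $Q$, no marking of $Q$ marks both its neighbors.*

Suppose $N-j+1=T$. Then $\tau=T$ for every marking of every run, and the marked cells at time $T$ are the odd ones among $2L-1$ cells. Following $E$ contradicts (★). Hence $N\ge T+j$.

### 5.2 The Structure of Systems of Length $2L-2+j$

In this section and the next, $N=T+j$. Until the last step of Section 5.3, we also assume $\sigma<1/2$ if $j=0$. Thus
$$2D\ge W+2. \tag{7}$$

Suppose first that $j\ge1$. If $Q_{T+1}$ has $2L$ cells, (6) shows that the marked ones have positions $1,3,\dots,2i-1,2i+2,\dots,2L$ for some $0\le i\le L$. We call $i$ the *type* of the marking.

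A *frame* is a history $F$ of length $T+1$ with $2L$ cells, together with four live cells $Z_1,\dots,Z_4$ in positions $2u-1,\dots,2u+2$, such that:

- the last query is a common endpoint of two of these four cells;
- every marking of every run extending $F$ has type $u-1$, $u$ or $u+1$.

These types mark $\{Z_2,Z_4\}$, $\{Z_1,Z_4\}$ and $\{Z_1,Z_3\}$, respectively, and agree on all other cells.

If $j=0$, every run has $2L-1$ cells and the odd ones are marked. A *frame* is then a run together with a small even cell and its two neighbors.

In both cases the selected cells span the *zone* $(z^-,z^+)$. Outside it, the $L-2$ marked cells are *posts* and the other $L-2$ cells are *gaps*. A marking has two points in the zone and one in each post. A gap is *born* when the later of its endpoints is queried.

**Lemma 4.** *Every frame has the following properties.*

1. *The zone has length at most $W$, and at most $W-1$ without its first cell.*
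2. *Posts are small. Gaps next to the zone are long, and if $j\ge1$ all gaps are long.*
3. *Each gap is born by time $T$ and is live at its birth.*
4. *If $j\ge1$, no gap is live at time $T+1$.*

*Proof.* For $j=0$, part 1 and the smallness of posts are immediate. For $j\ge1$, following $Z_3$ gives a run that marks $Z_1$, by (★). Likewise, following $Z_2$ gives one that marks $Z_4$. By Lemma 2,
$$|Z_1|+|Z_3|\le G/2+1,\qquad|Z_2|+|Z_4|\le G/2+1. \tag{8}$$
With (5), this proves part 1. If a post were long, every run extending the frame would query it again. Lemma 2 would then improve both bounds in (8) to $G/4+1$, so the zone would have length at most $D$. This is impossible.

A gap next to the zone is longer than $2D-W-1\ge1$. Any other gap is longer than $D-2$. This proves part 2. The query that creates a gap splits a cell containing a live cell of the frame, so (S2) gives part 3.

For part 4, follow a live gap. By (★), it must adjoin the zone, say on the left, and the marking must use $\{Z_2,Z_4\}$. The gap, the preceding post, $Z_2$ and $Z_4$ have total length at most $G/2+3$. With (8), three separated points lie in an interval of length at most $G+4\le2D$, a contradiction. ∎

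**Lemma 5.** *Let $j\ge1$, and let $J$ be live at a history $H$ of length $T$. Then $H$ extends to a frame, whose zone contains $J$ if $J$ is long.*

*Proof.* Let $q$ be a move for $J$, and put $F=Hq$.

*Case 1: some marking of a run extending $F$ has $\tau=T+1$.* Then $q$ creates a live cell $E$ with two marked neighbors. If $F$ had only $2L-1$ cells, all markings would use the odd ones, and following $E$ would contradict (★). So $F$ has $2L$ cells. By reflection, we may assume $E$ has an even position $2u$.

Let $Z_1,\dots,Z_4$ be the cells in positions $2u-1,\dots,2u+2$. The given marking uses $Z_1$ and $Z_3$. Following $Z_2=E$ gives a marking of type at most $u$, which uses $Z_4$. So all four cells are live, and (8) holds.

A marking of type at least $u+2$ would use $Z_1$, $Z_3$ and the cell after $Z_4$. These have total length at most $G/2+2$. By (8), three separated points would lie within length $G+3<2D$, which is impossible. Types at most $u-2$ are excluded symmetrically. Hence $F$ is a frame. A long $J$ lies in its zone, by parts 2 and 4 of Lemma 4.

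In the remaining cases, all markings of runs extending $F$ have $\tau=T$, so they mark the odd cells of $H$.

*Case 2: $J$ is even.* By (★), $q$ splits $J$ or one of its neighbors. These three cells become four live cells, which make $F$ a frame.

*Case 3: $J$ is odd.* The last query of $H$ created a live even cell. Applying Case 1 or 2 to that cell gives a frame extending $H$. The odd cells of $H$ outside its zone are posts, hence small. ∎

**Lemma 6.** *Let $(y,s)$ be a long live cell of $H$, with $|H|\le T$. Then $H$ extends to a frame with $z^-\le y$ and $z^+>y+1$.*

We call this operation *entering* the cell.

*Proof.* Follow the subcell $(p,p')$ with $p\le y+1<p'$ until time $T$. All cells between $y$ and $p$ are small.

If $j=0$, then $(p,p')$ is small too. So the first two cells to the right of $y$ are small, and we take the zone around the even one. It starts at or before $y$, no earlier than $y-1$, and has length more than $D>2$.

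If $j\ge1$, apply Lemma 5 to $(p,p')$. Since gaps are long, a small cell adjacent to another small cell, or to a cell of the zone, lies in the zone. Hence the zone contains $(y,p')$, whether $(p,p')$ is long or small. ∎

### 5.3 Necessity of Condition (1)

**Lemma 7.** $n\le2^{L-2}W$.

*Proof.* For $j=0$ this follows from Lemma 3, for every $\sigma$. Let $j\ge1$ and suppose $n>2^{L-2}W$.

Start with $S=\{0,n\}$ and $V=(0,n)$. Let $V^\circ$ be the part of $V$ at distance more than 1 from $S$, and follow the cell containing $V^\circ$. Whenever a query falls in $V^\circ$, add it to $S$. If then $|S|\le L$, replace $V$ by an open half of $V$ that avoids the query. Stop when $|S|=L+1$. Until then $|V^\circ|>W-2=G$, so by (5) we stop by time $T$.

The points of $S$ are pairwise more than 1 apart. Any three consecutive ones span more than $W$: they enclose either the half discarded when the middle one was added, or the final $V$. Now extend the history to a frame. Each closed post contains at most one point of $S$, and the closed zone at most two. So $|S|\le L$, a contradiction. ∎

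**Lemma 8.** *If $L\ge3$, then $n>c(n)D-\lfloor c(n)/2\rfloor+1$.*

*Proof.* We sweep from left to right. Call $y$ *$(h,g)$-good* if $y\le hW-g$ and, in some frame:

- $y$ is the right end of the zone or of a post to the right of the zone; and
- some marking has a point $x$ with $hD-g<x<y$.

To start, enter $(0,n)$. The zone begins at $0$. Enter the gap after it, and repeat as long as the new zone begins at $0$. The right end grows by more than 1 each time, so this stops. The last zone ends by $2W$ and has a post to its left. Its right end is therefore $(2,0)$-good.

Let $y<n$ be $(h,g)$-good, and let $(y,s)$ be the next gap. We show that some point is $(h+1,g)$-good or $(h+2,g+1)$-good.

If $s-y\le W-1$, the right end of the next post is $(h+1,g)$-good. Otherwise enter $(y,s)$. If $z^-=y$, then $z^+$ is $(h+1,g)$-good.

If $z^-<y$, Lemma 4 gives $z^+\le y+W-1<s$, so $z^+$ was queried after $y$. Enter the gap after the zone, at its birth. The new frame has $y$ as a point, and its zone $(w^-,w^+)$ satisfies $z^++1<w^+\le y+2W-1$. There are two possibilities.

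- If $y<w^-$, then $y$ is an endpoint of a post. The second chosen point of the zone exceeds $y-1+2D$, so $w^+$ is $(h+2,g+1)$-good.
- If $w^-\le y$, repeat the argument with the new frame. This happens finitely often, since the right end of the zone grows by more than 1.

Both kinds of step increase $hD-g$ by at least $D$, so the sweep reaches $n$. Then $hD<n+g\le hW$ and $g\le\lfloor h/2\rfloor-1$. By (4), $c(n)\le h$. The lemma follows because $hD-\lfloor h/2\rfloor$ increases with $h$. ∎

The next three lemmas concern the *narrow case*: either $j\ge1$ and $\sigma\le G/4$, or $j=0$ and $\sigma<1/2$. We also assume $L\ge3$.

In this case, the two end cells of each zone are small. For $j\le1$ this follows from (5). Suppose $j\ge2$ and $Z_1$ is long. Every run obtained by following $Z_3$ marks $Z_1$, so it must query $Z_1$ again. Following larger subcells gives $|Z_3|\le G/4$. By (8), $|Z_2|+|Z_3|+|Z_4|<D$, so no marking uses $\{Z_2,Z_4\}$. Following $Z_2$ therefore marks $\{Z_1,Z_4\}$. By Lemma 2, the zone has length at most $(G/2+2)+G/4\le D$, a contradiction. The same argument applies to $Z_4$.

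From now on we count these two end cells as posts, so a frame has $L$ posts. They contain separated points, one each. For $j\ge1$, take a marking that uses $\{Z_1,Z_4\}$ if there is one. Otherwise both other types occur, and we join the left part of a $\{Z_1,Z_3\}$-marking to the right part of a $\{Z_2,Z_4\}$-marking.

A *space* is the interval between two consecutive posts. It is either a gap or the inner part of the zone, which has length at most $G$. By (4),
$$\text{a space of length at most $G$, with any of its two posts added, has }c=1. \tag{9}$$
If $j=0$, two consecutive spaces cannot both be small, since $2D>5$.

Call a history *clean* if it is a prefix of a frame that ends no later than the birth of one of that frame's gaps.

**Lemma 9.** *In the narrow case, let $F$ be any frame extending a clean history $H$.*

1. *Every point of $H$ is an endpoint of a post of $F$.*
2. *Every small cell of $H$ with a long neighbor is a post of $F$.*

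*Proof.* Let $j\ge1$. The only point of a frame that is not an endpoint of a post is its *middle* $\mu$, between $Z_2$ and $Z_3$. The middle is within $G/2+1$ of each end of the zone, and so more than 1 from each end. By (7), the three points $z^-,\mu,z^+$ cannot all be endpoints of posts in any frame.

We claim that $\mu$ is queried after $z^-$, after $z^+$, and after the birth of every gap. Suppose that all three points are present at the birth of a gap $(y,s)$, say to the right of the zone. Then $s>z^-+2D-1$. The mirror image of Lemma 6 gives a frame whose zone ends at some $w^+\ge s$. One of the three points must be its middle. Hence
$$w^+\le z^-+W+G/2+1\le z^-+2D-1,$$
a contradiction. So the last of the three points appears after all gaps are born. Each of $z^\pm$ is $0$, $n$, or an endpoint of a gap, so the last one is $\mu$. This proves the claim.

By the claim, all points of $H$ are endpoints of posts in the frame that makes $H$ clean. If $H$ contained the middle of $F$, it would contain both ends of $F$'s zone too, which is impossible. This proves part 1. Part 2 follows because spaces are longer than $D-2\ge1$.

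Let $j=0$. Part 1 is immediate. Let $A$ be a small cell of $H$ with a long neighbor, say on its right, and suppose $A$ is not a post. A space and an adjacent post have total length more than $D-1>1$, so $A$ is a single space. The post after $A$ was cut from a live cell later than $H$, leaving a live cell $B$ to its right.

If $B$ is small, $F$ has two consecutive small spaces. If $B$ is long, entering it gives a frame with four consecutive small cells, and again two consecutive small spaces. Both are impossible. ∎

A *span* of a clean history is a long live cell, its *core*, together with at most one adjacent small cell on each side.

**Lemma 10.** *In the narrow case, let $I$ be a span of a clean history $H$, with core $J$ and $c(|I|)\ge2$. Then $H$ has a clean extension whose last query divides $I$ into two spans. Moreover,*
$$|J|>2+(D-2)\,c(|I|). \tag{10}$$

*Proof.* Enter $J=(y,s)$. By Lemma 9, the small cells of $I$ are posts of the resulting frame, and $y$ and $s$ lie on different posts. The post at $y$ is the first cell of the zone. If these two posts were consecutive, (9) would give $c(|I|)=1$. So some post lies strictly between them. In particular, $|J|>2D-2$.

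Let $q$ be the first queried endpoint of such an intermediate post. That post borders a gap, so the prefix ending with $q$ is clean. The earlier queries inside $I$ are thus endpoints of the two outer posts. So $q$ splits a live cell into two cells, each containing a space.

Both cells are long. This is clear for $j\ge1$. For $j=0$, two small cells would give consecutive small spaces, and exactly one small cell would contradict Lemma 9. Hence $q$ divides $I$ into two spans.

We prove (10) by induction on the number of remaining queries. Every core is longer than $D-2$, since its endpoints lie on different posts. If both new spans have $c=1$, then $c(|I|)=2$, and (10) is the bound $|J|>2D-2$. Otherwise, add the bounds for the two new cores and use subadditivity. ∎

**Lemma 11.** *In the narrow case, if $c(n)\ge L$, then $K\le2^{L-2}$ and $n>KD-2(K-L)-1$.*

*Proof.* Here $K=c(n)$. Suppose $K>2^{L-2}$. Starting from $(0,n)$, apply Lemma 10 a total of $L-1$ times, always keeping the span with larger $c$. The resulting clean history has $L+1$ points pairwise more than 1 apart. They cannot lie on $L$ posts, which contradicts Lemma 9.

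For the second bound, number the posts of a frame $0,\dots,L-1$, with separated points $x_0<\dots<x_{L-1}$. The *base* $\beta_i$ of post $i$ is its endpoint that appears first. Thus $\beta_0=0$ and $\beta_{L-1}=n$. We have
$$x_{i+1}-x_i>2+(D-2)\,c(\beta_{i+1}-\beta_i). \tag{11}$$
This is clear when $c=1$. Otherwise, (9) shows that the space is a long gap. At its birth, $(\beta_i,\beta_{i+1})$ is a span with that gap as core, and (10) applies.

Choose a frame and an index $i$, as large as possible, with $c(\beta_i)\le i$. Then $i<L-1$ and $c(\beta_{i+1}-\beta_i)\ge2$. Let $y$ be the left end of the gap after post $i$. Starting at its birth, split the span $(\beta_i,\beta_{i+1})$ repeatedly by Lemma 10, keeping the left part. Stop at a span $(\beta_i,\beta)$ with $c=1$. Extend this clean history to a frame $F'$.

The query $\beta$ created two long cells, so it is a base of $F'$. The same holds for $\beta_i$ unless $\beta_i=0$. Indeed, its right cell contained the long gap. A small left cell would have been a post of the original frame by Lemma 9, and then $\beta_i$ would not have been its base.

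Since $c(\beta)\le i+1$, maximality forces the index of $\beta$ in $F'$ to be at most $i$. So $\beta_i$ has index $i'\le i-1$ in $F'$. By Lemma 9, $y$ lies on that same post, so its chosen point satisfies $x'_{i'}>y-1>iD-1$. Summing (11) in $F'$ from $i'$ onward gives
$$n>iD-1+2(L-i)+(D-2)(K-i)=KD-2(K-L)-1.\qquad∎$$

**Completing the necessity of (1).** We now allow every $\sigma$. If $K=L-1$, then (1) holds because $n>(L-1)D$. So let $K=c(n)\ge L$. Then $L\ge4$, since for $L\le3$ Lemma 7 and (4) give $c(n)\le L-1$. In particular, $\omega\ge1$.

In the narrow case, Lemmas 8 and 11 give (1).

Otherwise $\sigma\ge1/2$. Since $K\ge4$, this gives $K=\lceil n/W\rceil$, which is at most $2^{L-2}$ by Lemma 7. Also $n>(K-1)W=KD+K\sigma-W$. If $j=0$, or if $j\ge1$ and $K\ge6$, then $K\sigma-W\ge-1$, and (1) follows. If $j\ge1$ and $K\le5$, Lemma 8 gives $n>KD-1$. ∎

### 5.4 Necessity of Condition (2)

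Let $j\ge1$. We prove (2) for all systems of level at least 2, on intervals of any length, by induction on $N$. We use Lemma 3 with $\kappa=2$. If $N=T+j$, then (2) is Lemma 7.

**The case $L=2$.** Take any run, and let $t^*$ be the first time at which it has a live small cell $A$. From that time, follow the other cell created by query $t^*$, always keeping the subcell adjacent to $A$. This gives a run $Q$.

Let $\mathcal Y$ be the set of live cells of $Q$ outside $A$. Call a cell of a prefix of $Q$ *active* if it contains a member of $\mathcal Y$. A query that splits an active cell either *branches* into two active cells or *drops* an inactive one. Query $t^*$ drops $A$.

Put $w_t=2^{N-t-1}$ for $t<t^*$ and $w_t=2^{N-t}$ for $t>t^*$. In order, these weights are $2^{N-2},\dots,2,1$. By Lemma 3 and (5), a cell dropped at time $t\ne t^*$ has length at most $w_t$.

One member of $\mathcal Y$ is adjacent to $A$, so by (S4) there is another. Let $t_0$ be the first branching time, $C$ the cell split then, and $w=w_{t_0}$. The cells $C$ and $A$ overlap or are adjacent. Their union consists of $A$, the members of $\mathcal Y$, and the cells dropped after $t_0$. Each later branching adds one small member to $\mathcal Y$. Hence
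$$D<|C\cup A|\le3+\sum_{t>t_0,\ t\ne t^*}w_t=w+2.$$
So $w\ge G$. The other cells dropped before $t_0$ have total length at most $2^{N-1}-2w$. Thus $n\le2^{N-1}-G+2$, which is (2).

**The case $L\ge3$ and $N>T+j$.** Now $M\ge2^{L-1}G\ge8$. Suppose (2) fails, so that $n>3M/2+4$.

Follow the long cell until a query $p$ splits it into two long cells. By reflection, assume $p\ge n/2$. Then follow the long cell in $(0,p)$ until a query $q$ splits it into two long cells. Call all other queries so far *extra*.

We claim that there are at most $L-1$ extra queries, that each cuts off one small cell, and that these cells touch distinct points of $\{0,p,n\}$. While the claim holds, Lemma 3 applied just after $p$ gives $p\le M+2$. So the long cell in $(p,n)$ has length at least $n-p-2>M/2$.

Assume the claim for the first $u-1$ extra queries. After the $u$-th, the followed cell has length at least $n-3>M$ if $p$ has not been asked, and at least $p-3>M/2$ if it has. If $u=L$, this contradicts (5). If $u-1$ intervals of length $D$ cover the small cells, it contradicts Lemma 3. So $u\le L-1$, and the query cuts a small cell from an end of a long cell. The corresponding point of $\{0,p,n\}$ had no small cell before, since two adjacent small cells fit in one interval. This proves the claim.

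Let $u$ be the total number of extra queries. After $q$, Lemma 3 bounds all long live cells by $M/2$. So the long cell in $(p,n)$ is no longer live. Let $J$ be the cell split by $q$, and let $I$ be $J$ together with its $e$ adjacent small cells. Then $|I|\ge p$. Outside $I$ there are $v=u-e\le1$ small cells.

We define a system on $I$. Its histories begin with the $e$ endpoints of $J$ interior to $I$, during which all cells are live. They continue with $q$, and then with any continuation along which some subcell of $J$ is live in the original system. Its live cells are these subcells, together with all cells inside the $e$ small cells.

Rules (S1)–(S3) are inherited. At most $v$ separated points lie in live cells outside $I$. So the new system has level $L-v\ge2$ and length $N-1-v$. By induction,
$$n/2\le|I|\le M-2^{L-v-2}(G-2)\le M-2^{L-3}(G-2).$$
This is (2), a contradiction. ∎

### 5.5 Necessity of Condition (3)

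Let $j=0$. We use Lemma 3 with $\kappa=3$. Let $J$ be a long live cell with $k$ queries remaining. Obtain $I$ by extending $e$ of its ends, each by at most 1. Suppose that $L-r-e$ intervals of length $D$, with $r\ge1$, cover the part of the live small cells outside $I$. Put $b=2^{k-r}$. Adding one interval at each extended end, Lemma 3 gives $k\ge r$ and $|I|\le3b$.

We show by induction on $k$ that $|I|\notin(3b-1,Db]$. At the empty history, with $r=L$ and $e=0$, these two statements are (3). Suppose $3b-1<|I|\le Db$.

If $b=1$, one more interval covers $I$. Each later query outside $J$ requires at most one further interval. So at least $r+e-1$ of the remaining $r$ queries must fall outside $J$. Following larger subcells gives $e\le1$ and $|J|\le2^{1-e}$. Hence $|I|\le2$, a contradiction.

If $b\ge2$, then $|J|>3$. Play a move for $J$.

- *It creates two long cells.* The two parts of $I$ satisfy the hypothesis with $k-1$ and $r$. Each has length at most $3b/2$, so the shorter has length in $(3b/2-1,Db/2]$. This contradicts the induction hypothesis.
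- *It cuts a small cell at an extended end.* That cell is already covered by the added interval. Lemma 3 bounds the rest of $J$ by $3b/2-e+1$. So $|I|\le3b/2+2\le3b-1$.
- *It misses $J$, or cuts a small cell at an unextended end.* If $r\ge2$, the same $I$ satisfies the hypothesis with $k-1$ and $r-1$. If $r=1$, then (5) gives $|I|\le b+2\le3b-1$.

Each case is contradictory. This completes the lower bounds. ∎

## 6 Proof of Theorem 1: Upper Bounds

**Overview of the Strategies.** A *decoy* is an interval of length 1 whose endpoints are points of the history. A user who finds her target in a decoy outputs its midpoint. She continues with a uniformly chosen query sequence, among the finitely many that extend her history and arise for targets outside the decoys.

We place a decoy only where every target could have produced the history so far. As a result, the information set of a sequence contains all its decoys. Steps with nothing to ask are filled with fixed, otherwise unused queries. All random choices are finite and uniform, so it suffices to check the hypothesis of Lemma 1(b).

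### 6.1 The Elimination Strategy

**Proposition 1.** *Let $B,g,i$ be nonnegative integers with $L-1\le B\le2^{L-2}$ and $BD<n+g\le B(2^i+2)$. Suppose that $g=0$ or $g\le\min\{2(B-L)+1,\lfloor B/2\rfloor-1\}$. Then $2L-2+i$ queries suffice.*

*Part 1: Lay out the blocks.* We use $B$ blocks of length $\ell=(n+g)/B\in(D,2^i+2]$. Put $d=B-L+1$. If $g=0$, let $\gamma=u=0$. Otherwise let
$$\gamma=\min\{2d,\lfloor B/2\rfloor\}\ge g+1,\qquad u=\max\{1,\gamma-d\}.$$
Group the last $2\gamma$ blocks into $\gamma$ consecutive *pairs*. A *unit* is a pair or an unpaired block, so there are $U=B-\gamma$ units.

Consecutive blocks meet at a *junction*. At $g$ of the junctions between pairs, the two blocks overlap in an interval of length 1. At all other junctions they just touch. The blocks then cover exactly $[0,n]$.

Put $t=L-2-u$. We claim that
$$t+1\le U\le2^t. \tag{12}$$
For $g=0$ this is the hypothesis on $B$. If $\gamma>d$, then $t=U-1$ and $\gamma\ge2u$. If $0<\gamma\le d$, then $\gamma=\lfloor B/2\rfloor$ and $t=L-3\ge1$. In that case $L-1\le U=\lceil B/2\rceil\le2^t$.

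The user first places decoys at both ends of $[0,n]$. She then maintains a collection of *regions*, each a union of consecutive blocks with its decoys removed. Initially there is one region. She uses two operations.

- *Opening* a junction inside a region divides the region in two. At an overlap, she queries both ends of the overlap, which becomes a decoy. Otherwise she queries the junction, which becomes *pending*.
- *Discarding* a region removes it. At each of its pending junctions, she spends one query to place a decoy on the other side. That junction then ceases to be pending.

A pending junction always has a remaining region on both sides. Whenever the rules below offer a choice, the user chooses uniformly among the options that keep her own region. Hence every target in a remaining region could have produced the history.

*Part 2: Isolate units.* One region is active. It has $b$ units and $s$ openings left, with $s+1\le b\le2^s$. Initially $(b,s)=(U,t)$, by (12). While $s\ge1$, do the following.

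- If $b-1\le2^{s-1}$, open the junction after the first unit. Keep both regions, and make the second active.
- Otherwise, open a junction that leaves $\lfloor b/2\rfloor$ and $\lceil b/2\rceil$ units on its two sides. Discard either side, and make the other active.

The inequalities persist because $2^{s-1}+2\ge2s$. At the end, all regions are single units. If $U=t+1$, nothing has been discarded. If $t\ge1$, at least two units remain. So when $g>0$ at least one pair remains, and when $u\ge2$ all $\gamma\ge2u$ pairs remain.

*Part 3: Open nonadjacent pairs.* Skip this part if $g=0$. List the remaining pairs in order, and repeat the following $u-1$ times. Choose an end of the list, discard the second pair from that end, and set aside the first. The list has at least four pairs at each such step, so the user can always keep her own.

Next discard pairs from the list, one at a time, until one is left. The $u$ surviving pairs are pairwise nonadjacent. Open the junction inside each.

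*Part 4: Produce an estimate.* All regions are now single blocks. Discard them one at a time until one remains. Bisect it with $i$ queries, and output the midpoint of the final cell.

**Accuracy constraint.** The surviving block has a decoy inside each of its ends. So the last region has length $\ell-2\le2^i$. Exactly $t+u=L-2$ junctions were opened, each at a total cost of two queries. The length of the strategy is $2+2(L-2)+i$.

**Privacy constraint.** There are $L$ decoys. We choose a point in the closure of each. At $0$, at $n$, and at a junction without overlap, take that point itself. The two neighbors of an overlap junction lie inside adjacent pairs, so at most one of them is open. Take the end of the overlap farther from the open neighbor, or either end if there is none.

Count $0$ and $n$ as junctions. Points at neighboring junctions are $\ell$ apart. No two overlap junctions are neighbors, so points at junctions $s\ge2$ blocks apart have distance at least $s\ell-\lceil(s+1)/2\rceil\ge\ell$. Since $\ell>D$, we can move the points into the interiors of the decoys and keep them separated. This proves Proposition 1. ∎

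### 6.2 Strategies with Additional Queries

**Proposition 2.** *Let $j\ge0$ and $N\ge2L-1+j$. If $(L-1)D<n\le2M-2^{L-2}(G-2)$, then $N$ queries suffice.*

*Proof.* Let $B=\lceil n/D\rceil-1\ge L-1$. If $B<2^{L-2}$, then $L\ge4$ and $D<n/B\le4D/3\le2G+2$. Proposition 1 applies with $g=0$ and $i=j+1$.

Otherwise, divide $[0,n]$ into $2^{L-2}$ blocks of equal length $\ell$. With $R=N-2L+3$, we have $D<\ell\le2^R-G+2$.

If $L=2$, place a decoy at $0$. If $L\ge3$, place decoys at $0$ and $n$, and find the target's block by $L-2$ bisection steps. After each step except the last, place a decoy at the new endpoint, inside the retained half.

In both cases we have used $2L-3$ queries and placed $L-1$ decoys at distinct block endpoints. Exactly one of these endpoints belongs to the target's block. By reflection, let the block be $[a,a+\ell]$, with its decoy at $a$.

Put $p_i=a+\min\{\ell,2^i-G+2\}$, so that $p_R=a+\ell$. Query $p_{R-1},p_{R-2},\dots,p_{j+1}$ in turn, stopping if the target is at least $p_i$.

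If this happens, the target lies in $[p_i,p_{i+1})$. This interval has length at most $2^i$, and $i$ queries remain to bisect it. The final cell lies beyond $a+W$, and at least $\ell$ from the other decoys' block endpoints. It therefore supplies the $L$-th separated point.

If it never happens, $j+1$ queries remain and $D<p_{j+1}-a\le W$. Place an $L$-th decoy just to the left of $p_{j+1}$. Then bisect the interval between the block's two decoys, which has length at most $G$. ∎

**Proposition 3.** *Let $j=0$, $N\ge2L-1$ and $n>(L-1)D$. If (3) holds, then $N$ queries suffice.*

*Proof.* If $DM<n\le3M$, make $N-2L+2$ bisection steps. Then apply Proposition 1 to the resulting interval, with $B=2^{L-2}$ and $g=i=0$. This also works for $N=2L-2$.

Let $n\le3M-1$, and use induction on $N$. By Proposition 2, we may assume $n>2M+2^{L-2}$. Query $3M/2$. The left part is handled with $N-1$ queries by the preceding paragraph. The right part has length $n'$, where
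$$M/2+2^{L-2}<n'\le3M/2-1.$$

If $N\ge2L$, then $n'>3\cdot2^{L-2}>(L-1)D$, and the induction hypothesis applies.

If $N=2L-1$, the left strategy begins by placing the decoy $(0,1)$. A user on the right places the same decoy. It contains points at distance more than $D$ from the right part, since $3M/2\ge3$. She then needs level $L-1$ on the right part, with $2L-3$ queries. For $L=2$ we have $n'\le2$, and one bisection suffices. For $L\ge3$ we have $n'>2^{L-1}>(L-2)D$, and the induction hypothesis applies. ∎

### 6.3 Completing the Proof of the Upper Bound

Suppose (1) holds. Put $g=\min\{\omega,\ KW-\lceil n\rceil\}\ge0$, so that $n+g\le KW$. If $g=\omega$, then $n+g>KD$ by (1). Otherwise $n+g=KW-(\lceil n\rceil-n)>KD$, because $K\ge c(n)$. Proposition 1, with $B=K$ and $i=j$, gives a private strategy of length $2L-2+j$.

If (1) fails, Propositions 2 and 3 attain the value stated in the theorem. Together with Section 5, this proves Theorem 1. ∎

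## 7 Conclusions and Future Work

Theorem 1 settles the worst-case query complexity of both models whenever $\delta>2\epsilon$ and privacy is possible. It also answers, for finite seeds, the question in [1, Chapter 4] of whether randomization helps in Private Optimization. It does not, because the proof of Lemma 1(a) applies unchanged to a pair consisting of weights and a seed.

We have not treated $\delta\le2\epsilon$. There, adjacent small cells can hold separated points, and the counting in Section 5.1 changes. Exact values in higher dimensions are another natural question.

## Appendix A: Additional Proofs

### A.1 Proof of Lemma 1

(a) In the search model, use only the seeds that are accurate for all targets. These have probability one. Declare $J$ live at $H$ if such a seed and a target in $J$ produce $H$ as their first queries.

All targets in $J$ give the same responses to $H$. So they lead to the same next query, or to the same estimate. This gives (S1)–(S3), and shows that the live cells of a run are small. Each target in the information set of a run produces that run with an accurate seed. It therefore lies in the closure of a live cell.

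In the optimization model, declare $J$ live at $H$ if some $(\alpha,f)$ with minimizer $x^*\in J$ produces $H$. Given $x\in J$, choose an increasing homeomorphism $\psi$ of $\mathbb R$ that is the identity outside $J$ and has $\psi(x)=x^*$. The functions with derivatives $f_i'\circ\psi$ are admissible. They give the same responses to $H$ and have minimizer $x$. So the same argument applies. Apart from finitely many points, each information set lies in the live cells of its run.

In both models, then, the union $E$ of the live cells of a run cannot be covered by $L-1$ closed intervals of length $D$. Define $a_1=\inf E$ and $a_{i+1}=\inf\big(E\cap(a_i+D,\infty)\big)$. The sets defining $a_1,\dots,a_L$ are nonempty. Choose $x_L,x_{L-1},\dots,x_1$ from them in this order. For $i<L$, take $x_i$ close enough to $a_i$ that $x_{i+1}-x_i>D$. This gives (S4).

(b) A set with $L$ separated interior points cannot be covered by $L-1$ intervals of length $D$, even up to a null set. So the search strategy is private.

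For optimization, partition $(0,\infty)$ into one interval for each seed value, and let $\|\alpha\|_1$ select the seed. For an interior query $q$, we have $x^*\ge q$ exactly when $\sum\alpha_if_i'(q)\le0$. So the user can simulate the search. Accuracy at $x^*=1$ follows from accuracy at nearby targets, which give the same responses.

One $f_i'$ is positive throughout $[0,1]$, and another is negative throughout. Hence every $x\in(0,1)$ is the minimizer for some $\alpha$. Rescaling $\alpha$ realizes any seed without moving the minimizer. So the information set contains the interior of the search strategy's information set. ∎

### A.2 Proof of Lemma 2

Fix one live cell of the run inside each $J_i$, and track the $s$ cells containing them. Each later query removes at most one piece from these cells. That piece is live by (S2), so a piece removed at time $t$ has length at most $2^{N-t}$. The pieces total at most $2^k-1$, and the final cells at most $s$.

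For the second claim, let $t^*$ be the first time after $H$ at which the run queries outside $\bigcup J_i$. Nothing is removed at time $t^*$. Take a piece removed at time $t<t^*$ and follow its larger subcells. Some later query must miss it, so its length is at most $2^{N-t-1}$. The pieces now total at most $2^{k-1}-1$. ∎

### A.3 Proof of Lemma 3

The small cells created by one query fit in an interval of length $2<D$. So each query adds at most one interval to the cover, and (S4) gives $k\ge r$.

We use induction on $k$. Put $b=2^{k-r}$, call the $e$ given endpoints *covered*, and play a move for $J$.

1. *The query misses $J$.* If $r\ge2$, add one interval and apply the induction hypothesis with $r-1$. If $r=1$, then $1<|J|\le b$ by (5). So $b\ge2$ and $|J|\le\kappa b-e$.
2. *It creates two long cells.* Apply the induction hypothesis to each, with the same cover, and add the bounds.
3. *It creates small cells, all already covered.* Then $k-1\ge r$, so $b\ge2$. If both new cells are small, $|J|\le2\le\kappa b-e$. Otherwise, induction gives $|J|\le1+\kappa b/2-(e-1)\le\kappa b-e$.
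4. *It creates two small cells, not both covered.* Then $e\lambda<|J|\le2$, so $e\le\kappa-2$. Hence $|J|\le\kappa b-e$.
5. *It creates an uncovered small cell and a long cell.* The small cell is at an endpoint that is not covered, so $e\le1$. If $r\ge2$, cover it and the next $\lambda$ units with one new interval. Induction with $r-1$ and $e+1$ gives $|J|\le1+\kappa b-(e+1)$. If $r=1$, the long cell has length at most $b$. So $b\ge2$ and $|J|\le b+1\le\kappa b-e$. ∎

## References

[1] Z. Xu. *Private Sequential Search and Optimization.* S.M. thesis, Massachusetts Institute of Technology, 2017.

[2] J. N. Tsitsiklis, K. Xu and Z. Xu. Private sequential learning. *COLT*, 2018; *Operations Research*, 2021. arXiv:1805.02136.

[3] J. Xu, K. Xu and D. Yang. Optimal query complexity for private sequential learning against eavesdropping. *AISTATS*, 2021. arXiv:1909.09836.

[4] K. Xu. Query complexity of Bayesian private learning. *NeurIPS*, 2018. arXiv:1911.06903.

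[5] J. Xu, K. Xu and D. Yang. Learner-private convex optimization. *ICML*, 2021. arXiv:2102.11976.
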